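# Soft-Constrained Hamilton–Jacobi Reachability Without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In soft-constrained reachability, a controller must reach a target against a disturbance, always respect a hard constraint, and violate a soft constraint for no longer than a given time budget. The value function that Mballo, Lee, and Tomlin attach to this game can be discontinuous, and they approximate it by regularizing an augmented system. This paper asks whether the discontinuity belongs to the game or to the choice of value function. We assume bounded dynamics that are Lipschitz in time and state, and Lipschitz target and constraint functions. We show that the game then has a value function that is Lipschitz in time, state, and budget, and whose sign determines the soft-constrained reach–avoid set outside its zero level set. It is the unique Lipschitz, budget-monotone viscosity solution of a Hamilton–Jacobi variational inequality in which the budget enters as a scalar conservation law. A median scheme with step $h$ computes it with uniform error $O(\sqrt h)$. A second scheme needs no budget state. For small $h$, it returns inner approximations at the grid nodes for all budgets of at least $2h$, together with a sampled feedback, and it loses a constraint margin of only $O(\sqrt{h\log(1/h)})$. Both orders are sharp for these schemes. No transversality or controllability condition is used. We also give an example in which the regularized value functions fail to converge to the original one on an open set.

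## I. Introduction

Hamilton–Jacobi (HJ) reachability verifies a safety-critical system by computing a single function. When all constraints are hard, this function is Lipschitz and is the unique viscosity solution of a variational inequality [3]. Such regularity is what allows monotone grid schemes to approximate solutions with error $O(\sqrt h)$ [4].

Many operating limits, such as a recommended airspeed, may be exceeded for a short time. Mballo, Lee, and Tomlin [1] model them by a budget on the total duration of violation. Their value function can be discontinuous, because an arbitrarily small displacement of a trajectory can add a long violation. Their method therefore has two components: an extra state that records the remaining budget, and a regularization of the dynamics of that state.

This paper asks whether the same game has a Lipschitz value function with a well-posed equation of its own. It does. The function in [1] fixes the level of the constraint and measures how long it is exceeded. We fix the duration and measure the level. This quantity is stable under small displacements, and its analysis shows that both components of the method can be dispensed with.

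### A. Contributions

The following results hold under the boundedness and Lipschitz assumptions of Section II.

1. We introduce a Lipschitz value function $U$ such that the soft-constrained reach–avoid set lies between $\{U<0\}$ and $\{U\le0\}$. The zero sublevel sets of the regularized functions of [1] decrease exactly to $\{U\le 0\}$ (Theorem 1). This limit can contain an open set of losing states (Proposition 1).

2. We characterize $U$, among Lipschitz functions that are nonincreasing in the budget $z$, by a variational inequality. The soft constraint function $c_2$ contributes the flux term $\partial_z(c_2-U)_+$ (Theorem 2).

3. We show that replacing one maximum in the classical scheme by a median computes $U$ with error $O(\sqrt h)$ (Theorem 3).

4. We give a scheme on the original state space that, for small $h$, certifies grid nodes for all budgets $Q\ge 2h$ at once. It misses only nodes whose margin is $O(\sqrt{h\log(1/h)})$, and it yields a feedback that never consults the budget (Theorem 4).

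For linear games with convex data, a bounded hard constraint, and a strictly safe holding state, these margin errors become Hausdorff errors of the same order (Proposition 3). This class includes the point-mass landing problem of [1].

### B. Related Work

**Soft-constrained reachability** was introduced in [1] and extended to graded violation costs in [2]. Both papers use an augmented state and treat discontinuous costs through continuous approximations. Hirsch et al. [5] show that, already in the classical setting, a closed target can leave losing states on the zero level set of the value function. Proposition 1 uses a related mechanism, which the budget turns into a gap in the value itself.

**Discontinuous costs** have a longer history. With one player, the least violation time is the minimal time of crisis of Doyen and Saint-Pierre [6], a function on the original state space whose regularization is studied in [7]. For games with discontinuous running cost, viscosity solutions need not be unique without further conditions [8]. Convergent schemes for discontinuous values appear in [9], [10], and Giga and Sato [11] represent discontinuous solutions as level sets in one more dimension. We know of no earlier grid error bound for the game of [1] that is free of conditions on how trajectories meet the constraint boundaries.

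**Order statistics** are used by Chen et al. [12] to measure how robustly a given discrete-time signal meets a cumulative-time requirement. Our payoff is a continuous-time version of their measure. Quantile objectives also occur in Markov decision processes [13], and Hamiltonians that compare the unknown with a running cost occur in minimax control [14].

Our proofs use standard game and viscosity techniques [4], [15]. The feedback in Theorem 4 is a form of extremal, or proximal, aiming [16], [17].

## II. Problem Formulation

### A. Dynamics and Strategies

Consider
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\boldsymbol a(s),\boldsymbol b(s)),\qquad \mathrm x(t)=x\in\mathbb R^n,\quad s\in[t,T].\tag{1}$$
Player A chooses $\boldsymbol a\in\mathcal A_t$ and Player B chooses $\boldsymbol b\in\mathcal B_t$. These are the measurable signals with values in nonempty compact sets $\mathbb A$ and $\mathbb B$. We assume that $f$ is continuous, that $|f|\le M$ with $M\ge1$, and that
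$$|f(s,x,a,b)-f(s',x',a,b)|\le L(|s-s'|+|x-x'|).$$
Lipschitz dependence on time is our only addition to the assumptions of [1].

The solution of (1) is denoted $\phi_{t,x}^{\boldsymbol a,\boldsymbol b}$. Player B uses non-anticipative strategies $\delta:\mathcal A_t\to\mathcal B_t$, which means that controls agreeing a.e. up to some time receive responses agreeing a.e. up to that time. The set of these strategies is $\Delta_t$. We abbreviate $\phi=\phi_{t,x}^{\boldsymbol a,\delta[\boldsymbol a]}$.

A *sampled feedback* reads the state at finitely many fixed times and holds the control constant in between. Against any $\delta\in\Delta_t$, it determines a control one interval at a time.

### B. Target and Constraint Functions

The target, the hard constraint, and the soft constraint are the zero sublevel sets of functions $g$, $c_1$, and $c_2$ on $[0,T]\times\mathbb R^n$. Each is assumed 1-Lipschitz for the distance $|s-s'|+|x-x'|$, as Euclidean signed distance functions are. Put
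$$\ell=\max\{g,c_2\},\qquad K=1+M.$$
Along any trajectory, $c_1$, $c_2$, and $\ell$ are $K$-Lipschitz in time. Lebesgue measure is denoted by $\mu$.

### C. The Reach–Avoid Problem at a Variable Level

**Definition 1.** Let $r\in\mathbb R$ and $z\ge0$. A trajectory $\phi$ starting at time $t$ is *$(r,z)$-successful* if, for some $\tau\in[t,T]$,
$$\max_{s\in[t,\tau]}c_1(s,\phi(s))\le r,\qquad \ell(\tau,\phi(\tau))\le r,\qquad \mu\{s\in[t,\tau]:c_2(s,\phi(s))>r\}\le z.$$
Let $\mathcal R(r,z)$ be the set of $(t,x)$ such that for every $\delta\in\Delta_t$ some $\boldsymbol a\in\mathcal A_t$ gives an $(r,z)$-successful trajectory.

These sets increase with $r$ and with $z$. The soft-constrained reach–avoid set of [1], with budget $Q\in[0,T]$, is $\widetilde{\mathcal{RA}}_Q=\mathcal R(0,Q)$.

## III. Limitation of the Regularized Formulation

The value function of [1] is
$$W(t,x,Q)=\sup_{\delta}\inf_{\boldsymbol a}\min_{\tau}\max\Big\{\max_{s\in[t,\tau]}c_1(s,\phi(s)),\ \ell(\tau,\phi(\tau)),\ \int_t^\tau\mathbf 1_{\{c_2(s,\phi(s))>0\}}\,ds-Q\Big\}.\tag{2}$$
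Its regularization $W_\epsilon$ replaces the indicator by $\min\{1,(c_2)_+/\epsilon\}$, so $W_\epsilon\le W$. The classical value function $V(t,x)$ replaces the whole last entry by $\max_{s\in[t,\tau]}c_2(s,\phi(s))$.

**Proposition 1.** Let $E\subset\mathbb R$ be nonempty and closed. There is a three-state game with the following properties. Its dynamics are affine in $(a,b)$, its input sets, target, and constraints are fixed boxes, and $g,c_1,c_2$ are signed distances. For all $(t,x)\in(0,1)^4$, $Q\in[0,1)$, and $\epsilon>0$:

1. $W_\epsilon(t,x,Q)=-Q$;
2. $W(t,x,Q)\ge1-Q$ if $x_3\in E$;
3. $(t,x)\in\widetilde{\mathcal{RA}}_Q$ if and only if $x_3\notin E$.

*Proof.* See Appendix A. ∎

For $E=\mathbb R$, we have $W-W_\epsilon\ge1$ on an open set. The pointwise and in-measure convergence stated in [1, Theorem 2] therefore needs additional hypotheses. For $E=\{1/2\}$, the set $\widetilde{\mathcal{RA}}_Q$ is not closed, so it is not the zero sublevel set of any continuous function. The next section determines it outside a zero level set.

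## IV. A Lipschitz Framework for Soft-Constrained Reach–Avoid Problems

**Definition 2.** The *margin value function* on $[0,T]\times\mathbb R^n\times[0,\infty)$ is
$$U(t,x,z)=\inf\{r\in\mathbb R:(t,x)\in\mathcal R(r,z)\}.$$

Equivalently, $U$ is obtained from (2) by replacing the last entry with
$$\inf\big\{r:\mu\{s\in[t,\tau]:c_2(s,\phi(s))>r\}\le z\big\}.$$
This is the worst value of $c_2$ that remains after the worst $z$ units of time are discarded. The hard constraint is tested at time $t$, and Player A may stop at once. Hence
$$c_1\le U\le\max\{c_1,\ell\},\qquad U(T,x,z)=\max\{c_1,\ell\}(T,x).\tag{3}$$

For $0\le t<t+h\le T$, define the one-step operator of the unconstrained game by
$$S_{t,h}\psi(x)=\sup_{\delta}\inf_{\boldsymbol a}\psi(\phi(t+h)).$$
With $c_1,c_2,\ell$ evaluated at $(t,x)$, let
$$\mathcal M_\sigma(t,x;\alpha,\beta)=\max\Big\{c_1+\sigma,\ \min\big[\ell+\sigma,\ \alpha,\ \max(c_2+\sigma,\beta)\big]\Big\}.$$
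This expression is nondecreasing in its five entries and is 1-Lipschitz in their maximum norm.

**Proposition 2.** Put $P(z)=S_{t,h}[U(t+h,\cdot,z)](x)$ for $z\ge0$, and $P(z)=+\infty$ for $z<0$. Then, for $z\ge0$,
$$\mathcal M_{-Kh}\big(t,x;P(z-h),P(z)\big)\le U(t,x,z)\le\mathcal M_{Kh}\big(t,x;P(z-h),P(z)\big).\tag{4}$$

*Proof.* See Appendix B. ∎

The three terms in the minimum are Player A's options: stop, pay $h$ from the budget, or keep the budget and accept the current value of $c_2$. Since $P(z)\le P(z-h)$, the last two combine into the median of $P(z)$, $c_2+\sigma$, and $P(z-h)$.

**Theorem 1.** Under the assumptions of Section II:

1. $U$ is Lipschitz in $(t,x,z)$, and $U(\cdot,\cdot,0)=V$. For $0\le z'\le z$,
$$0\le U(t,x,z')-U(t,x,z)\le K(z-z').\tag{5}$$
2. For $Q\in[0,T]$ and $\epsilon>0$, with all functions evaluated at budget $Q$,
$$\{U<0\}\subseteq\widetilde{\mathcal{RA}}_Q\subseteq\{W\le0\}\subseteq\{U\le0\}\subseteq\{W_\epsilon\le0\}\subseteq\{U\le\epsilon\}.\tag{6}$$
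In particular, $\bigcap_{\epsilon>0}\{W_\epsilon\le0\}=\{U\le0\}$.

*Proof.* See Appendix C. ∎

By (5), one unit of budget buys at most $K$ units of margin. By (6), the states wrongly included in $\{W_\epsilon\le0\}$ lie in $\{0\le U\le\epsilon\}$. Thus $\{W_\epsilon\le0\}$ converges in measure to $\widetilde{\mathcal{RA}}_Q$ whenever $\{c_1\le1\}$ is bounded and $\{U=0\}$ is null.

Subtracting a common constant from $g,c_1,c_2$ subtracts it from $U$. For each $Q$, the zero level set is therefore null for all but countably many such constants.

### A. A Conservation Law in the Budget

Let $H(t,x,p)=\min_{a\in\mathbb A}\max_{b\in\mathbb B}p\cdot f(t,x,a,b)$. On $(0,T)\times\mathbb R^n\times(0,\infty)$, consider
$$\max\Big\{c_1-u,\ \min\big[\ell-u,\ \partial_tu+H(t,x,\partial_xu)+\partial_z(c_2-u)_+\big]\Big\}=0,\tag{7}$$
with the data
$$u(T,x,z)=\max\{c_1,\ell\}(T,x),\qquad u(t,x,0)=V(t,x).\tag{8}$$
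The flux $(c_2-u)_+$ has a corner at $u=c_2$, which we treat by the usual semicontinuous envelopes. A continuous $u$ that is nonincreasing in $z$ is a *viscosity solution* of (7) if, for every $C^1$ function $\varphi$,
$$\max\big\{c_1-u,\ \min[\ell-u,\ \varphi_t+H(t,x,\varphi_x)-\mathbf 1_{\{c_2\ge u\}}\varphi_z]\big\}\ge0\tag{9a}$$
at interior local maxima of $u-\varphi$, and
$$\max\big\{c_1-u,\ \min[\ell-u,\ \varphi_t+H(t,x,\varphi_x)-\mathbf 1_{\{c_2>u\}}\varphi_z]\big\}\le0\tag{9b}$$
at interior local minima.

**Theorem 2.** Under the assumptions of Section II, $U$ is the unique viscosity solution of (7)–(8) among Lipschitz functions that are nonincreasing in $z$. It also satisfies (7) almost everywhere.

*Proof.* See Appendix D. ∎

The equation that formally corresponds to $W$ contains $\mathbf 1_{\{c_2>0\}}$, whose values at two nearby points cannot be ordered. In (7) the threshold is the solution itself. If one solution exceeds another, their indicators at nearby points are ordered in the way a comparison argument needs. This is why no transversality condition appears.

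### B. A Median Scheme

Let $h=T/N\le1$, $t_k=kh$, $d=nMh$, and $G=d\,\mathbb Z^n$. For $\psi:G\to\mathbb R$, the Lax–Friedrichs step is
$$\Sigma_k\psi(x)=\frac1{2n}\sum_{i=1}^n\big[\psi(x+de_i)+\psi(x-de_i)\big]+hH\Big(t_k,x,\Big(\frac{\psi(x+de_i)-\psi(x-de_i)}{2d}\Big)_{i=1}^n\Big).$$
For $j=0,\dots,N$, start from $U_j^N=\max\{c_1,\ell\}(T,\cdot)$ and set
$$U_j^k(x)=\mathcal M_0\big(t_k,x;\ \Sigma_kU_{j-1}^{k+1}(x),\ \Sigma_kU_j^{k+1}(x)\big),\tag{10}$$
where $\Sigma_kU_{-1}^{k+1}=+\infty$. The layer $j=0$ is the classical reach–avoid scheme. Put $C_0=LK+2n^2M^2$.

**Theorem 3.** Under the assumptions of Section II, for all $x\in G$ and $0\le j,k\le N$,
$$|U_j^k(x)-U(t_k,x,jh)|\le(K+1)e^{3C_0T}\sqrt h.$$

*Proof.* See Appendix E. ∎

By (6), the sign of $U_j^k(x)$ decides membership in $\widetilde{\mathcal{RA}}_{jh}$ whenever its magnitude exceeds this bound.

### C. Removing the Budget State

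Scheme (10) treats all constraint levels at once. When only the level zero matters, its $N+1$ layers can be replaced by one array that estimates the required budget. Given a tightening $\rho\ge0$, define on $G$
$$q^k(x)=\begin{cases}T+1,&c_1(t_k,x)>-\rho,\\[2pt] 0,&\max\{c_1,\ell\}(t_k,x)\le-\rho,\\[2pt] \min\big\{T+1,\ \Sigma_kq^{k+1}(x)+h\mathbf 1_{\{c_2(t_k,x)>-\rho\}}\big\},&\text{otherwise.}\end{cases}\tag{11}$$
For $k=N$, the third line is read as $T+1$. Set
$$\gamma=20C_0,\qquad \rho=4e^{\gamma T/2}\sqrt{h\log(1/h)},\qquad \Gamma_k(\xi)=h\exp\big(e^{-\gamma t_k}|\xi|^2/h-\gamma t_k\big).$$
The associated sampled feedback acts as follows. At time $t_k$ and state $y\in\mathbb R^n$, it chooses
$$x^*\in\arg\min_{x\in G}\{q^k(x)+\Gamma_k(x-y)\},\qquad a^*\in\arg\min_{a\in\mathbb A}\max_{b\in\mathbb B}\,(y-x^*)\cdot f(t_k,y,a,b),\tag{12}$$
and it holds $a^*$ until $t_{k+1}$.

**Theorem 4.** Under the assumptions of Section II, there is $h_0>0$, depending only on $n,M,L,T$, such that the following hold for $h\le h_0$, $Q\in[2h,T]$, $x\in G$, and $0\le k\le N$.

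1. If $q^k(x)+h\le Q$, then feedback (12) produces a $(0,Q)$-successful trajectory from $(t_k,x)$ for every disturbance. In particular, $(t_k,x)\in\widetilde{\mathcal{RA}}_Q$.
2. If $U(t_k,x,Q)<-3\rho$, then $q^k(x)+h\le Q$.

*Proof.* See Appendix F. ∎

Scheme (11) costs as much as one classical reach–avoid computation. The required budget can jump, so Theorem 4 measures the error in the constraint margin. Inequality (5) converts the small residual error in the budget into margin as well.

### D. Linear Games

**Proposition 3.** Fix $t\in[0,T]$ and $\kappa>0$. In addition to the assumptions of Section II, suppose that:

- $\mathbb A$ is convex, and $g,c_1,c_2$ are convex in $x$;
- $X=\{x:c_1(t,x)\le\kappa\}$ has finite diameter $R$;
- $f=A(s)x+B(s)a+F(s,b)$ on a set of states containing all trajectories that start in $X$ at time $t$;
- from some $(t,x_0)$, a sampled feedback keeps $\max\{c_1,\ell\}\le-\kappa$ on $[t,T]$ for every disturbance.

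Then, for $x\in X$, $\lambda\in[0,1]$, and $z\ge0$,
$$U\big(t,(1-\lambda)x+\lambda x_0,z\big)\le(1-\lambda)U(t,x,z)-\lambda\kappa.\tag{13}$$
The zero level set of $U(t,\cdot,z)$ is null. For $0<\eta\le\kappa$, every point of $\{U(t,\cdot,z)\le\eta\}$ lies within $2R\eta/\kappa$ of $\{U(t,\cdot,z)\le-\eta\}$.

*Proof.* See Appendix G. ∎

Take $t=0$ and $\eta=4\rho$. For small $h$, the node nearest to a point with $U\le-4\rho$ has $U<-3\rho$. The nodes certified by Theorem 4 are therefore within Hausdorff distance $O(\sqrt{h\log(1/h)})$ of the time-zero section of $\widetilde{\mathcal{RA}}_Q$, uniformly in $Q\in[2h,T]$. The same argument gives $O(\sqrt h)$ for the nodes certified by Theorem 3.

## V. Examples

### A. Scalar Examples and Sharpness of the Rates

Let $n=1$, $f=0$, and $M=1$. Then $\Sigma_k$ averages over the two neighbors $x\pm h$. Write $Z_k$ for a simple random walk started at zero.

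First take $c_1=c_2=-1$ and $g=|x|+T-s$. Then $U=|x|$, while induction in (10) gives $U_j^k(x)=\mathbb E|x+hZ_{N-k}|$. The error at $k=0$, $x=0$ is asymptotic to $\sqrt{2Th/\pi}$. The order in Theorem 3 is thus sharp.

Next take $T=3$, $c_1=-1$, $g=2-s$, and $c_2=\min\{x,1-s\}$. For $Q\in[0,1]$,
$$W(0,x,Q)=\mathbf 1_{\{x>0\}}-Q,\qquad U(0,x,Q)=\max\{-1,\min(x,1-Q)\}.$$
The two functions have the same zero sublevel set, but only $U$ is continuous.

Now run (11) on this example with a smaller tightening, $\rho=o(\sqrt{h\log(1/h)})$. At the node $x=h$,
$$q^0(h)=h\sum_{t_k<1+\rho}\Pr(h+hZ_k>-\rho).$$
If $v\to\infty$ and $v=o(k^{1/6})$, then $\Pr(Z_k>v\sqrt k)$ is asymptotic to the standard normal tail at $v$ [18, Section VII.6]. Take $v=\frac12\sqrt{\log k}$. By symmetry, $\Pr(h+hZ_k\le-\rho)\ge h^{1/4}$ for $1/2\le t_k\le1$ and small $h$. Hence
$$Q:=q^0(h)+h\le1+\rho+2h-\tfrac13h^{1/4}<1$$
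for small $h$. The scheme certifies $(0,h)$ for this budget, although that state needs budget one. The logarithm in Theorem 4 therefore cannot be removed.

### B. Landing of a Point Mass

The first example of [1] has state $(\dot y,y)$, horizon $T=1$, and dynamics $\ddot y=a-9.8+b$, with $|a|\le60$ and $|b|\le10$. The target is $[-1,0]\times[0,0.7]$. The hard and soft constraints are $[-15,15]\times[0,18]$ and $[-10,10]\times[0,18]$. Their signed distances are convex. We cut off the vector field far from these sets to make it bounded.

Start at $x_0=(-0.3,0.55)$, and apply $a=9.8-100(\dot y+0.3)$ with sampling period $0.01$. If $|\dot y+0.3|\le0.1$ at a sample, then the control is admissible, and at a time $\theta\le0.01$ later,
$$|\dot y+0.3|\le0.1(1-100\theta)+10\theta=0.1.$$
Thus $\dot y\in[-0.4,-0.2]$ and $y\in[0.15,0.55]$ throughout, and Proposition 3 applies at every initial time with $\kappa=0.15$. Both schemes converge in Hausdorff distance at the stated rates. For this model, the sets $\{W_\epsilon\le0\}$ do converge in measure to $\widetilde{\mathcal{RA}}_Q$, for every budget.

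## VI. Conclusion

For bounded Lipschitz dynamics and Lipschitz target and constraint functions, a violation-time budget preserves the regularity on which HJ reachability relies. The margin value function is Lipschitz, is characterized by one variational inequality, and can be computed at the classical rate. Certified inner approximations need no budget state, at the price of a factor $\sqrt{\log(1/h)}$.

Two limitations remain. Membership on the zero level set is not decided, and that set can have interior when Proposition 3 does not apply. The constants are explicit but conservative, and sharper problem-dependent bounds would be needed on coarse grids.

## Appendix

### A. Proof of Proposition 1

Let $T=7$, $\mathbb A=[-1,1]^2$, and $\mathbb B=[-1,1]$. The hard constraint is $[-20,20]^3$, the soft constraint is $[-5,5]^3$, and the target is $[-5,5]^2\times[2,5]$.

Put $w=\min\{1,\operatorname{dist}(x_3,E)\}$ and $\chi(\theta)=6\theta(1-\theta)$, so that $\int_0^1\chi=1$. On $[k,k+1]$, let $f=\chi(s-k)F_k$, where
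$$F_0=F_3=0,\qquad F_1=(a_1,a_2,0),\qquad F_2=(-5,-5,0),$$
$$F_4=(10-w)(1,1,0),\qquad F_5=(2a_1+b)(1,-1,0),\qquad F_6=(-5,-5,3).$$
This field is bounded and Lipschitz. We use the convention $\operatorname{sgn}0=1$.

*Player A's guarantee.* Fix $\eta\in(0,1]$. On $[1,2]$, Player A steers $x_1$ and $x_2$ to zero by a constant control. Then $x_1=x_2=5-w$ at time 5. On $[5,6]$, Player A uses $a_1=-\operatorname{sgn}(x_1-5+w)$ with sampling period at most $\eta/5$. In each period, $x_1$ moves toward $5-w$, and possibly past it, by at most $\eta$. So $x_1$ and $x_2$ stay within $\eta$ of $5-w$.

Along the whole trajectory, $c_1\le-1$ and $c_2\le(\eta-w)_+$. At time 7, $\ell\le-1$. Hence $W_\epsilon\le7\eta/\epsilon-Q$. Since $W_\epsilon\ge-Q$ always, letting $\eta\to0$ proves 1). If $x_3\notin E$, the choice $\eta=w$ shows that $(t,x)\in\widetilde{\mathcal{RA}}_Q$.

*Player B's guarantee.* Let $x_3\in E$, and use the non-anticipative strategy $b(s)=\operatorname{sgn}a_1(s)$. If $x_1(2)<0$ or $x_2(2)<0$, the soft constraint is violated throughout $[3,4]$.

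Otherwise $x_1+x_2\ge10$ on $[5,6]$, so the soft constraint can hold there only when $x_1=5$. An absolutely continuous function has zero derivative a.e. on each level set, whereas $|\dot x_1|\ge\chi(s-5)>0$ a.e. on $[5,6]$. The constraint is therefore violated a.e. on $[5,6]$.

In both cases, stopping at $\tau\ge6$ costs at least one unit of budget. For $\tau\le6$ we have $g>1$. This proves 2) and the rest of 3). ∎

### B. Proof of Proposition 2

*Upper bound.* Let $r$ exceed the right side of (4). Then $c_1<r$ on $[t,t+h]$ along every trajectory, and one of the following holds:

- $\ell(t,x)<r$;
- $P(z-h)<r$;
- $P(z)<r$, and $c_2<r$ on $[t,t+h]$ along every trajectory.

In the first case, Player A stops at once. In the other two, put $z'=z-h$ and $z'=z$, respectively. Given $\delta$, choose a control on $[t,t+h]$ with $U(t+h,\phi(t+h),z')<r$. Once this initial piece is fixed, $\delta$ induces a strategy in $\Delta_{t+h}$, and some continuation is $(r,z')$-successful against it. The concatenation is $(r,z)$-successful. Hence $U(t,x,z)\le r$.

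*Lower bound.* Let $r$ be less than the left side of (4). If $c_1(t,x)>r$, use (3). Otherwise $\ell>r$ on $[t,t+h]$ along every trajectory, and one of the following holds:

- $P(z)>r$;
- $P(z-h)>r$, and $c_2>r$ on $[t,t+h]$ along every trajectory.

Put $z'=z$ and $z'=z-h$, respectively. Any $(r,z)$-successful trajectory stops after $t+h$. If one exists, then $z'\ge0$ and its restriction to $[t+h,T]$ is $(r,z')$-successful. We may therefore assume $z'\ge0$.

Since $P(z')>r$, some strategy ensures $U(t+h,\phi(t+h),z')>r$ against every control. For each $y$ with $U(t+h,y,z')>r$, choose $\delta_y\in\Delta_{t+h}$ against which no control is $(r,z')$-successful from $y$. Using the first strategy until $t+h$ and $\delta_{\phi(t+h)}$ afterward is non-anticipative, and it defeats every control. Hence $U(t,x,z)\ge r$. ∎

### C. Proof of Theorem 1

**1)** With the same inputs, trajectories from $x$ and $x'$ stay within $e^{LT}|x-x'|$ of each other. If one is $(r,z)$-successful, the other is $(r+e^{LT}|x-x'|,z)$-successful. So $U$ is $e^{LT}$-Lipschitz in $x$.

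The first inequality in (5) is monotonicity of $\mathcal R(r,z)$. For the second, let $\phi$ be $(r,z)$-successful with stopping time $\tau$. Put $\theta=z-z'>0$ and $c(s)=c_2(s,\phi(s))$. Suppose that $c$ exceeds $r+K\theta$ somewhere on $[t,\tau]$. Since $c(\tau)\le r$ and $c$ is $K$-Lipschitz, there is a subinterval of length at least $\theta$ on which $r<c<r+K\theta$. Therefore
$$\mu\{s\in[t,\tau]:c(s)>r+K\theta\}\le z-\theta=z'.$$
This also holds if $c$ never exceeds $r+K\theta$. Thus $\phi$ is $(r+K\theta,z')$-successful, which proves (5).

For regularity in time, let $z\ge h$ and $u=U(t+h,x,z)$. By (3), $u=\mathcal M_0(t+h,x;u,u)$. The five entries of this expression differ from those in either bound of (4) by at most $(Me^{LT}+K)h$. Hence $|U(t,x,z)-u|\le(Me^{LT}+K)h$. For $z<h$, comparison with budget $h$ through (5) adds at most $2Kh$.

Finally, by continuity, a trajectory is $(r,0)$-successful exactly when, for some $\tau$, we have $c_1,c_2\le r$ on all of $[t,\tau]$ and $\ell\le r$ at $\tau$. So $U(\cdot,\cdot,0)=V$.

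**2)** The first two inclusions in (6) follow from the definitions.

Suppose $U(t,x,Q)\le0$. Then $(t,x)\in\mathcal R(\eta,Q)$ for every $\eta>0$. Along an $(\eta,Q)$-successful trajectory, the regularized integral is at most $Q+T\eta/\epsilon$. So $W_\epsilon\le\max\{\eta,T\eta/\epsilon\}$, and letting $\eta\to0$ gives the fourth inclusion.

Suppose $W_\epsilon(t,x,Q)\le0$. The regularized integrand equals one where $c_2>\epsilon$. Hence $(t,x)\in\mathcal R(\epsilon,Q+\eta)$ for $0<\eta\le\epsilon$. By (5), $U(t,x,Q)\le\epsilon+K\eta$, which gives the fifth inclusion.

The third inclusion follows from the fifth, because $W_\epsilon\le W$ for every $\epsilon$. ∎

### D. Proof of Theorem 2

The operator $S_{t,h}$ is monotone, commutes with adding constants, and uses only values within distance $Mh$ of $x$. On linear functions,
$$\big|S_{t,h}[y\mapsto p\cdot(y-x)](x)-hH(t,x,p)\big|\le LKh^2|p|.\tag{14}$$
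To see this, note that freezing the time and state in $f$ at $(t,x)$ changes $f$ by at most $LKh$ on $[t,t+h]$. For the upper bound, Player A holds a minimizer in the definition of $H$. For the lower bound, Player B responds pointwise with a Borel selection of $a\mapsto\arg\max_b p\cdot f(t,x,a,b)$.

*Step 1: Existence.* The data (8) hold by (3) and Theorem 1. Let $U-\varphi$ have an interior local extremum at $(t,x,z)$, with $U=\varphi=u$ there. Monotonicity in $z$ gives $\varphi_z\le0$. Put $D=\varphi_t+H(t,x,\varphi_x)$. By (14), replacing $U$ with $\varphi$ turns $P(z)$ and $P(z-h)$ into
$$u+hD+o(h)\qquad\text{and}\qquad u+h(D-\varphi_z)+o(h).$$

At a maximum, use the upper bound in (4). If $c_1\ge u$, then (9a) holds. Otherwise, for small $h$, all three terms in the minimum are at least $u$. Letting $h\to0$ gives $\ell\ge u$ and $D-\varphi_z\ge0$. It also gives $D\ge0$ when $c_2<u$. This proves (9a).

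At a minimum, use the lower bound in (4). We have $c_1\le u$, so (9b) holds if $\ell\le u$. Otherwise, one of the other two terms in the minimum is at most $u$ along a sequence $h\to0$. Thus either $D-\varphi_z\le0$, or both $c_2\le u$ and $D\le0$. Since $\varphi_z\le0$, each alternative gives (9b).

At points of differentiability, (9a) and (9b) hold with the derivatives of $U$. On $\{U=c_2\}$ we have $\partial_zU=0$ a.e., since $c_2$ does not depend on $z$. Both indicator terms therefore equal $\partial_z(c_2-U)_+$ a.e., and (7) holds a.e.

*Step 2: Uniqueness.* Let $u$ and $v$ be two solutions in the stated class. They are Lipschitz and agree at time $T$, so $u-v$ is bounded. Suppose that $u>v$ somewhere. Write $Y=(t,x,z)$ and $Y'=(t',x',z')$, and for $t>0$ set
$$\Phi(Y,Y')=u(Y)-v(Y')-\frac{|Y-Y'|^2}{2\varepsilon}-\frac{\eta}{t}-\nu\sqrt{1+|x|^2+z^2}.$$
Fix $\eta,\nu>0$ with $K\nu<\eta/T^2$, so small that $\sup_Y\Phi(Y,Y)=\theta>0$.

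The function $\Phi$ attains its maximum at some $(Y,Y')$, and $u(Y)-v(Y')\ge\theta$ there. Comparison with $(Y,Y)$ gives $|Y-Y'|=O(\varepsilon)$. Hence $(p_t,p_x,p_z)=(Y-Y')/\varepsilon$ is bounded as $\varepsilon\to0$. The term $\eta/t$ keeps $t$ away from zero. By (8), for small $\varepsilon$ neither point has time $T$ or budget zero. So both points are interior.

By (9b), $c_1(t',x')\le v(Y')$, and hence $c_1(t,x)<u(Y)$ for small $\varepsilon$. Then (9a) gives $\ell(t,x)\ge u(Y)$ and
$$p_t-\eta/t^2+H(t,x,p_x)-Ip_z+K\nu\ge0,\qquad I=\mathbf 1_{\{c_2(t,x)\ge u(Y)\}}.$$
It follows that $\ell(t',x')>v(Y')$, so (9b) gives
$$p_t+H(t',x',p_x)-I'p_z\le0,\qquad I'=\mathbf 1_{\{c_2(t',x')>v(Y')\}}.$$
The gap $\theta$ implies $I\le I'$ for small $\varepsilon$. Monotonicity of $v$ implies $p_z\le0$. Subtracting the two inequalities yields
$$\eta/T^2\le K\nu+O(\varepsilon)+(I'-I)p_z\le K\nu+O(\varepsilon),$$
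a contradiction. Thus $u\le v$, and by symmetry $u=v$. ∎

### E. Proof of Theorem 3

The following lemma compares one step of the scheme with one step of the game. It is used again in Appendix F. For $\Lambda\in C^2(\mathbb R^n)$, define
$$\Lambda^+(\xi)=\Lambda(\xi)+C_0h(|\xi|+h)|\nabla\Lambda(\xi)|+C_0h^2\max_{|\zeta-\xi|\le2d}\|\nabla^2\Lambda(\zeta)\|.$$

**Lemma 1.** Let $\psi:G\to\mathbb R$, and let $\Psi:\mathbb R^n\to\mathbb R$ be locally bounded. Fix $x\in G$ and $y\in\mathbb R^n$, and put $\xi=x-y$ and $p=\nabla\Lambda(\xi)$.

(a) If $\psi(x')\le\Psi(y')+\Lambda(x'-y')$ for all $x'\in G$ and $y'\in\mathbb R^n$, then
$$\Sigma_k\psi(x)\le S_{t_k,h}\Psi(y)+\Lambda^+(\xi).$$

(b) Suppose that $\Psi(y')\le\psi(x')+\Lambda(x'-y')$ for all such $x',y'$, and let $a^*$ attain the minimum in $H(t_k,y,-p)$. Then, for every disturbance $\boldsymbol b$,
$$\Psi\big(\phi_{t_k,y}^{a^*,\boldsymbol b}(t_{k+1})\big)\le\Sigma_k\psi(x)+\Lambda^+(\xi).$$
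In particular, the same bound holds for $S_{t_k,h}\Psi(y)$.

*Proof.* The Hamiltonian is $M$-Lipschitz in $p$, and $hM/(2d)=1/(2n)$. So $\Sigma_k$ is nondecreasing in each of the $2n$ neighboring values. On an affine function with gradient $p$, it adds $hH(t_k,x,p)$.

Let $m$ be the maximum in the definition of $\Lambda^+$. If $x'$ is a neighbor of $x$ and $|y'-y|\le Mh\le d$, Taylor's formula gives
$$\big|\Lambda(x'-y')-\Lambda(\xi)-p\cdot(x'-x)+p\cdot(y'-y)\big|\le2d^2m.$$

In case (a), monotonicity yields
$$\Sigma_k\psi(x)+p\cdot(y'-y)\le\Psi(y')+\Lambda(\xi)+hH(t_k,x,p)+2d^2m.$$
Apply $S_{t_k,h}$ in the variable $y'$. The claim follows from (14) and $|H(t_k,x,p)-H(t_k,y,p)|\le L|\xi||p|$.

In case (b), monotonicity yields
$$\Psi(y')\le\Sigma_k\psi(x)+\Lambda(\xi)-p\cdot(y'-y)-hH(t_k,x,-p)+2d^2m.$$
The endpoint $y'$ of any trajectory with control $a^*$ satisfies $-p\cdot(y'-y)\le hH(t_k,y,-p)+LKh^2|p|$. The same estimate on $H$ completes the proof. ∎

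Now set
$$\Lambda_k(\xi)=(K+1)e^{3C_0(T-t_k)}\sqrt{|\xi|^2+h}.$$
The square root has gradient at most $1$ and Hessian at most $h^{-1/2}$ in norm. It also dominates each of $|\xi|$, $h$, and $\sqrt h$. Therefore
$$\Lambda_{k+1}^+\le(1+3C_0h)\Lambda_{k+1}\le\Lambda_k,\qquad\Lambda_k(\xi)\ge|\xi|+Kh.\tag{15}$$
We prove by backward induction that
$$|U_j^k(x)-U(t_k,y,jh)|\le\Lambda_k(x-y)\qquad\text{for all }x\in G,\ y\in\mathbb R^n,\ 0\le j\le N.$$
For $k=N$, this follows from (3).

Assume it for $k+1$, and compare (10) at $x$ with each bound in (4) at $(t_k,y,jh)$. The three entries involving $c_1,c_2,\ell$ differ by at most $|x-y|+Kh$. By Lemma 1, the other two differ by at most $\Lambda_{k+1}^+(x-y)$, except that for $j=0$ one of them is $+\infty$ in both expressions. Since $\mathcal M$ is 1-Lipschitz in its entries, (15) completes the induction. Taking $y=x$ proves the theorem. ∎

### F. Proof of Theorem 4

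Since $\Sigma_k$ is monotone and preserves constants, $0\le q^k\le T+1$.

*Step 1: The penalty.* Choose $h_0$ so that, for $h\le h_0$,
$$2Kh\le\rho\le\frac1{8nM},\qquad 8n^2M^2h\le1,\qquad h^{-3}e^{-\gamma T}\ge T+1.$$
The definitions of $\Gamma_k$ and $\rho$ then give
$$\Gamma_k(0)\le h,\qquad\Gamma_k(\xi)\ge T+1\quad\text{if }|\xi|\ge\rho/2.\tag{16}$$

Let $|\xi|\le\rho/2$, $\Gamma=\Gamma_{k+1}$, and $\lambda=e^{-\gamma t_{k+1}}\le1$. If $|\zeta-\xi|\le2d$, then $|\zeta|^2\le|\xi|^2+4d|\xi|+4d^2\le|\xi|^2+h$. Hence $\Gamma(\zeta)\le e\,\Gamma(\xi)$, and
$$h^2\|\nabla^2\Gamma(\zeta)\|\le(2\lambda h+4\lambda^2|\zeta|^2)\Gamma(\zeta)\le6e(\lambda|\xi|^2+h)\Gamma(\xi).$$
Also $h(|\xi|+h)|\nabla\Gamma(\xi)|\le2(\lambda|\xi|^2+h)\Gamma(\xi)$. Since $2+6e<20$ and $\lambda(1+\gamma h)\le e^{-\gamma t_k}$, we obtain
$$\Gamma_{k+1}^+(\xi)\le\Gamma_{k+1}(\xi)\,e^{\gamma(\lambda|\xi|^2+h)}\le\Gamma_k(\xi)\qquad\text{for }|\xi|\le\rho/2.\tag{17}$$

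*Step 2: Proof of 1).* Put
$$\Psi_k(y)=\min_{x\in G}\{q^k(x)+\Gamma_k(x-y)\}\ge0.$$
At the initial node, this quantity is at most $Q\le T$.

Suppose that at a sampling time $t_k$ the state $y$ satisfies $\Psi_k(y)\le T$, and let $x^*$ be as in (12). By (16), $|x^*-y|<\rho/2$. Since $q^k(x^*)<T+1$, we have $c_1(t_k,x^*)\le-\rho$. As $\rho/2+Kh\le\rho$, the hard constraint holds at $t_k$ and throughout the next step.

If $\ell(t_k,x^*)\le-\rho$, then $\ell(t_k,y)\le0$ and Player A stops. Otherwise $k<N$, and
$$q^k(x^*)=\Sigma_kq^{k+1}(x^*)+h\iota,\qquad\iota=\mathbf 1_{\{c_2(t_k,x^*)>-\rho\}}.$$
The vector $-\nabla\Gamma_{k+1}(x^*-y)$ is a positive multiple of $y-x^*$, so Lemma 1(b) applies to the control in (12). With (17), it shows that for every disturbance the next state $y'$ satisfies
$$\Psi_{k+1}(y')\le\Sigma_kq^{k+1}(x^*)+\Gamma_k(x^*-y)=\Psi_k(y)-h\iota.$$
If $\iota=0$, the soft constraint holds throughout the step.

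By induction, Player A stops by time $T$ without violating the hard constraint. Each step that contains a soft violation lowers the nonnegative quantity $\Psi$ by at least $h$, and no step raises it. The total violation time is therefore at most $Q$.

*Step 3: Proof of 2).* Put
$$\Theta_k(y)=\min\Big\{T+1,\ \inf\{z\ge0:U(t_k,y,z)<-2\rho\}\Big\}.$$
We prove by backward induction that
$$q^k(x)\le\Theta_k(y)+\Gamma_k(x-y)\qquad\text{for all }x\in G,\ y\in\mathbb R^n.\tag{18}$$
By (16) and $q^k\le T+1$, it suffices to show that $q^k(x)\le z+\Gamma_k(x-y)$ whenever $|x-y|<\rho/2$ and $U(t_k,y,z)<-2\rho$. For $k=N$, (3) gives $q^N(x)=0$.

For $k<N$, use the lower bound in (4) at $(t_k,y,z)$, together with $\rho/2+Kh\le\rho$. It gives $c_1(t_k,x)<-\rho$ and one of the following:

- $\ell(t_k,x)<-\rho$, so that $q^k(x)=0$;
- $P(z-h)<-2\rho$, so that $S_{t_k,h}\Theta_{k+1}(y)\le z-h$;
- $c_2(t_k,x)<-\rho$ and $P(z)<-2\rho$, so that $S_{t_k,h}\Theta_{k+1}(y)\le z$.

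In the last two cases, the induction hypothesis, Lemma 1(a), and (17) give
$$q^k(x)\le\Sigma_kq^{k+1}(x)+h\mathbf 1_{\{c_2(t_k,x)>-\rho\}}\le z+\Gamma_k(x-y).$$
This proves (18).

Finally, suppose $U(t_k,x,Q)<-3\rho$. By (5), $U(t_k,x,Q-2h)<-2\rho$. Taking $y=x$ in (18) gives $q^k(x)\le Q-h$. ∎

### G. Proof of Proposition 3

Fix $\delta\in\Delta_t$. Given $\boldsymbol a\in\mathcal A_t$, define $\boldsymbol a_0$ and $\boldsymbol b$ one sampling interval at a time. On each interval, $\boldsymbol a_0$ is the value that the given feedback assigns to the sampled state of $\phi_{t,x_0}^{\boldsymbol a_0,\boldsymbol b}$, and
$$\boldsymbol b=\delta[(1-\lambda)\boldsymbol a+\lambda\boldsymbol a_0].$$
Because $\delta$ is non-anticipative, this is well defined, and $\boldsymbol a\mapsto\boldsymbol b$ is itself a strategy $\delta'\in\Delta_t$.

For $r>U(t,x,z)$, choose $\boldsymbol a$ that is $(r,z)$-successful from $x$ against $\delta'$. By linearity, the control $(1-\lambda)\boldsymbol a+\lambda\boldsymbol a_0$, played against $\delta$ from $(1-\lambda)x+\lambda x_0$, produces the trajectory
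$$(1-\lambda)\phi_{t,x}^{\boldsymbol a,\boldsymbol b}+\lambda\phi_{t,x_0}^{\boldsymbol a_0,\boldsymbol b}.$$
Whenever one of $c_1,c_2,\ell$ is at most $r$ on $\phi_{t,x}^{\boldsymbol a,\boldsymbol b}$, convexity makes it at most $(1-\lambda)r-\lambda\kappa$ on this trajectory. The trajectory is therefore $((1-\lambda)r-\lambda\kappa,z)$-successful, which proves (13).

By (3), $\{U(t,\cdot,z)\le\kappa\}\subseteq X$. By (13), each ray from $x_0$ meets the closed set $\{U(t,\cdot,z)=0\}$ at most once, so this set is null. For the last assertion, take $\lambda=2\eta/(\kappa+\eta)$ in (13). ∎
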